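# A short convergence proof for the method of multipliers in nonlinear optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rupp proved in 1973 that Hestenes' method of multipliers converges locally for a nonlinear optimal control problem whose dynamics are suitably penalized. The hypotheses are the Euler and transversality conditions, a strengthened Weierstrass condition, and positive second variation along an arc without corners. Normality is not assumed. We give a short, self-contained proof, which includes the construction of the penalty and of the strong local minimizers of the penalized problems. Under the same hypotheses, the arcs also converge uniformly together with their derivatives and controls.

**1. Introduction.** We are concerned with the minimum of

$$I(x)=g(b)+\int_{T^1}^{T^2}L(b,t,x(t),u(t))\,dt$$

among arcs with end values $x(T^s)=X^s(b)$, $s=1,2$, along which the residual

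$$e=\dot x-f(b,t,x,u)$$

vanishes. The method of multipliers of Hestenes [10] drops the differential equation, minimizes

$$J(x,p,\xi)=I(x)+\int_{T^1}^{T^2}\big[p\cdot e+\tfrac12(C+\xi)|e|^2\big]\,dt,$$

replaces the multiplier $p(t)$ by $p+\xi e$, and repeats.

Let an arc $x_0$ and a multiplier $p_0$ satisfy the conditions of §2, and let the penalty $C$ be suitably chosen. Rupp [15, Theorem 4.1] showed that the process can be continued indefinitely, and that the arcs converge to $x_0$, if the first multiplier is uniformly near $p_0$ and the steps $\xi$ are small and bounded away from zero. Each arc is a strong local minimizer: its competitors are restricted in $b$ and $x$, but need not be near it in $\dot x$ or $u$.

Rupp takes the minimizing arcs from a thirty-page sufficiency theory [13], and the penalty from [12] and [14]. Four further lemmas control the iteration. The proof below cites none of these results and needs only textbook analysis. There are three simplifications.

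- In suitable variables the Weierstrass condition is a pointwise lower bound on the integrand, and an explicit formula tells how large $C$ must be.
- One inequality, (3.4), proved by a short compactness argument, gives the value of $C$ near $x_0$, the existence of the minimizing arcs, and their strong minimality.
- The iteration does not increase a certain norm. This replaces the recursive estimates of [15, §4].

Several ingredients are borrowed. Inequality (4.4) is Rupp's Lemma 4.1, and (4.5) and (4.6) are in substance his Lemma 4.2 and formula (4.9). The proof of (3.4) adapts an argument of Hestenes on quadratic forms [9]. Separating the small and large parts of a variation goes back at least to his indirect method [8], and appears as a decomposition principle in [2], [3] and [6]. The removal of the linear terms in §2 is also used in [6]. The use of the implicit function theorem is standard in finite dimensions [1], and §5 uses the convergence argument of the proximal point algorithm [11].

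Hager [7] obtained error estimates for multiplier approximations to control problems, using regularity to pass between the norms needed for coercivity and for differentiability. Local convergence under second order sufficiency alone is studied in [5] for nonlinear programs and in [4] for a method in Banach spaces. We know of no earlier proof of Rupp's theorem, with strong minimizers and without normality, other than his own.

Let $\mathfrak R$ be an open set of points $(b,t,x,\dot x,u)$, and let $g,X^s,L,f$ be continuous on its projections. An *arc* consists of a constant vector $b$, a continuous function $x(t)$ with piecewise continuous derivative, and a piecewise continuous function $u(t)$. It is *smooth* if $\dot x$ and $u$ are continuous. The class $\mathfrak A$ consists of the arcs that lie in $\mathfrak R$ and satisfy the end conditions. Multipliers are continuous functions and carry the uniform norm. We put

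$$\ell(a)=\sqrt{1+|a|^2}-1,\qquad \mathcal D(x,x^*)=|b-b^*|^2+\int_{T^1}^{T^2}\ell(\dot x-\dot x^*,u-u^*)\,dt,$$

and note the elementary inequalities

$$\tfrac13\min(|a|,|a|^2)\le\ell(a)\le\min(|a|,|a|^2),\qquad \ell(a+\tilde a)\le2\ell(a)+2\ell(\tilde a).\tag{1.1}$$

The letters $K$ and $\gamma$ denote positive constants that may change from one formula to another.

**2. Sufficiency conditions.** This section lists the hypotheses and then puts the problem in a normal form.

Let $x_0:b_0,x_0(t),u_0(t)$ be a smooth arc in $\mathfrak A$ along which $e=0$, and let $p_0$ be a multiplier. Near $x_0$, the functions $g,X^s,L,f$ are to have continuous first and second derivatives in $(b,x,u)$. Set

$$H=p_0(t)\cdot f-L,\qquad \Gamma(b)=g(b)+p_0(T^2)\cdot X^2(b)-p_0(T^1)\cdot X^1(b).$$

(2.1) *Euler equations and transversality.* Along $x_0$,
$$\dot p_0=-H_x,\qquad H_u=0,\qquad \Gamma_b=\int_{T^1}^{T^2}H_b\,dt.$$

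(2.2) *Weierstrass condition.* At each point of $\mathfrak R$ with $e=0$ and with $(b,t,x)$ in a fixed neighborhood of $x_0$,
$$H(u_0)-H(u)+H_u(u_0)\cdot(u-u_0)\ge\gamma\,\ell\big(f(u)-f(u_0),\,u-u_0\big).$$
Here $u_0=u_0(t)$, and the suppressed arguments are $b,t,x$.

(2.3) *Positive second variation.* Let $(\beta,\eta,\mu)$ be nonzero, with $\beta$ constant, $\eta\in H^1$, $\mu\in L^2$, $\eta(T^s)=X^s_b\beta$ and $\dot\eta=f_b\beta+f_x\eta+f_u\mu$. Then
$$\Gamma''[\beta]-\int_{T^1}^{T^2}H''[\beta,\eta,\mu]\,dt>0,$$
where $\Gamma''$ and $H''$ are the Hessian quadratic forms along $x_0$.

*Remark.* These are the conditions of [15, §2], with some slips corrected. The signs in (2.1) are those dictated by the definition of $H$. The text of [15] has $\ell+1$ in (2.2) and $\ell^{1/2}$ in $\mathcal D$; with these, (2.2) and the growth inequality (3.5) would fail near their base points. It also gives the base point of (2.2) the slope $\dot x_0(t)$ rather than $f(u_0)$. Taken literally, that can confine the condition to the arc itself, which is too weak. For $f=x+u$ and $L=u^2-x^2u^4$ on $[0,1]$, with zero end values, the zero arc would then meet all the conditions. Yet $I\to-\infty$ along $x=\varepsilon\sin\nu\pi t$, $u=\dot x-x$, as $\nu\to\infty$.

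We make three changes of notation, always keeping $b$ near $b_0$.

(a) Rescale time so that the interval is $[0,1]$. This multiplies $e$ by a constant and divides $C$ and $\xi$ by the same constant.

(b) For arcs in $\mathfrak A$, integration by parts gives
$$I(x)+\int_0^1p_0\cdot e\,dt=\int_0^1\big[\Gamma(b)-\dot p_0\cdot x-H\big]\,dt.$$
Subtract from the last integrand its first order Taylor polynomial in $(b,x,u)$ at $x_0$, and call the difference $L$. By (2.1), the polynomial involves neither $x$ nor $u$, and its integral is the constant $I(x_0)$. We discard this constant.

(c) Take as new variables $b-b_0$, $x-x_0(t)-\chi$, $u-u_0(t)$ and $p-p_0(t)$, where
$$\chi=(1-t)[X^1(b)-X^1(b_0)]+t[X^2(b)-X^2(b_0)].$$
Replace $f$ by $f-\dot x_0-\chi_t$, so that $e$ is unchanged. Since $L$ vanishes to first order along $x_0$, the second variation is preserved. By (1.1), these changes alter $\mathcal D$ only within constant factors.

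Write $z=(b,x)$, $w=(\dot x,u)$ and $\zeta=(z,w)$, and let primes denote derivatives in $\zeta$. Now $x_0$ is the arc $\zeta=0$, $p_0=0$, the end conditions are $x(0)=x(1)=0$, and

$$J=\int_0^1G\,dt,\qquad G=L+p\cdot e+\tfrac12(C+\xi)|e|^2.\tag{2.4}$$

The functions $L$, $L'$ and $e$ vanish at $\zeta=0$.

Let $V$ be the Hilbert space of all $\zeta=(b,x,\dot x,u)$ with $b$ constant, $x\in H_0^1$ and $u\in L^2$, normed by $(|b|^2+\|w\|_2^2)^{1/2}$. For a number $c$ and any square integrable $\zeta$, put

$$A_c(\zeta)=L''(t,0)[\zeta]+c\,|e'(t,0)\zeta|^2,\qquad Q_c(\zeta)=\int_0^1A_c(\zeta)\,dt.$$

Condition (2.3) says that

$$\sup_cQ_c(\zeta)>0\quad\text{for every nonzero }\zeta\in V.\tag{2.5}$$

Condition (2.2) says that, where $e=0$,
$$L(z,u)\ge L(z,0)+L_u(z,0)\cdot u+\gamma\,\ell\big(w-(f(z,0),0)\big).$$
Here $L(z,0)=O(|z|^2)$, while $L_u(z,0)$ and $f(z,0)$ are $O(|z|)$. So (1.1) gives $L\ge\frac12\gamma\ell(w)-K|z|^2-K|z||w|$. For small $|z|$, the last term is absorbed by the other two: use Young's inequality if $|w|\le1$, and $\ell(w)\ge|w|/3$ otherwise. With new constants,

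$$L\ge\gamma\ell(w)-K|z|^2\quad\text{at points of }\mathfrak R\text{ with }e=0\text{ and }|z|\text{ small}.\tag{2.6}$$

**3. The penalized problems.** Here we choose the penalty and produce the minimizing arcs.

Call a positive $C^\infty$ function $C$ on $\mathfrak R$ *adequate* if it equals a constant $c$ near $x_0$ and

$$Q_c(\zeta)>0\quad\text{for every nonzero }\zeta\in V,\tag{3.1}$$

$$L+\tfrac12C|e|^2\ge\gamma\big(\ell(w)+|e|^2\big)-K|z|^2\quad\text{at points of }\mathfrak R\text{ with }|z|\text{ small}.\tag{3.2}$$

Comparing the second order terms of (3.2) at $\zeta=0$ gives the Legendre condition

$$A_c(\zeta)\ge\gamma|w|^2-2K|z|^2.\tag{3.3}$$

The next lemma is proved in §6. It bounds the second variation from below even when the $w$-part $k$ of a variation $(h,k)$ is replaced by an unrelated function.

**Lemma 3.1.** *Let $c_1\le c_2\le\cdots$. Suppose that (3.3) holds for $c=c_1$, and that $\sup_jQ_{c_j}(\zeta)>0$ for every nonzero $\zeta\in V$. Then there is a $j$ such that*

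$$Q_{c_j}(h,\hat k)+j\,\|h\|_\infty\|k-\hat k\|_1\ \ge\ j^{-1}\big(\|h\|_\infty^2+\|\hat k\|_2^2\big)\tag{3.4}$$

*for all $(h,k)\in V$ and all $\hat k\in L^2$.*

**Theorem 3.1.** *If (2.1)–(2.3) hold, an adequate $C$ exists.*

*Proof.* Take $\gamma\le1$ in (2.6), and work on a closed range of $|z|$ in which (2.6) holds. Let $d$ be the smaller of $1$ and the distance to the complement of $\mathfrak R$, measured before the change (c). Put
$$\Phi=3+2\big(|L|+\ell(w)\big)/d^2.$$
We claim that (3.2) holds, with $\gamma/2$ for $\gamma$, wherever $C\ge\Phi$.

If $|e|\ge d$, then $L+\frac12\Phi|e|^2\ge\ell(w)+\frac32|e|^2$. If $|e|<d$, replacing $\dot x$ by $\dot x-e$ gives a point of $\mathfrak R$ with zero residual and the same $z$ and $L$. By (2.6) and (1.1),
$$L\ge\tfrac12\gamma\ell(w)-\gamma|e|^2-K|z|^2,$$
and $C\ge3$ suffices. The claim follows.

The function $\Phi$ is continuous and equals $3$ along $x_0$. Hence (3.2) holds near $x_0$ with $C=4$, and (3.3) holds with $c=4$. By (2.5), Lemma 3.1 applies to $c_j=j+3$. With $\hat k=k$, it gives a number $c\ge4$ satisfying (3.1). A partition of unity now gives a positive $C^\infty$ function $C\ge\Phi$ that equals $c$ near $x_0$. ∎

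The proof shows that $C$ may be constant if $\mathfrak R$ does not restrict $\dot x$, or if $\mathfrak R$ is replaced by a relatively compact subregion.

Rupp's convergence theorem takes $C$ from [15, Theorem 3.1] and assumes it to be constant. Every such constant is adequate. It makes the second variation of $J$ positive, which is (3.1). It also gives $G$ a Weierstrass inequality on $\mathfrak R$ for all small $\xi$; for a negative $\xi$, the computation leading to (2.6) turns that inequality into (3.2). From now on we use only (2.1) and the adequacy of $C$, so his penalty is covered as well as ours.

A smooth arc $x^*$, with values $\zeta^*(t)$, is *stationary* for $(p,\xi)$ if $\int_0^1G'(t,\zeta^*)\cdot\zeta\,dt=0$ for all $\zeta\in V$.

**Theorem 3.2.** *Let (2.1) hold and let $C$ be adequate. There are $\kappa>0$ and $0<\delta<1$ with the following property. Suppose that $\|p\|_\infty\le\delta$, $|\xi|\le\delta$, and that $x^*\in\mathfrak A$ is stationary for $(p,\xi)$, with $\|\zeta^*\|_\infty<\delta$. Then*

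$$J(x,p,\xi)\ge J(x^*,p,\xi)+\kappa\,\mathcal D(x,x^*)\tag{3.5}$$

*for every $x\in\mathfrak A$ lying in the $btx$-neighborhood $\mathfrak N=\{|z|<\delta\}$.*

*Proof.* Obtain $j$ from Lemma 3.1, applied to the constant sequence $c$. Choose $\rho\le1$ so that the points with $|\zeta|\le2\rho$ lie in $\mathfrak R$, $C=c$ at these points, and $G''$ differs there from the matrix of $A_c$ by at most $1/(2j)$ in norm whenever $|p|,|\xi|\le\rho$. Let $\delta\le\min(\rho/2,\gamma)$ be small enough for (3.2) to apply.

Put $(h,k)=\zeta-\zeta^*\in V$. By stationarity,
$$J(x,p,\xi)-J(x^*,p,\xi)=\int_0^1R\,dt,\qquad R=G(\zeta)-G(\zeta^*)-G'(\zeta^*)\cdot(h,k).$$

At times when $|w|\le\rho$, Taylor's formula gives
$$2R\ge A_c(h,k)-(2j)^{-1}\big(|h|^2+|k|^2\big).$$

At times when $|w|>\rho$, we have $\rho/2\le|k|\le2|w|$. By (1.1), $\gamma\ell(w)\ge\sigma|k|$, where $\sigma=\gamma\rho/6$. Also
$$\gamma|e|^2+p\cdot e+\tfrac12\xi|e|^2\ge-\delta^2/(2\gamma).$$
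So (3.2) gives $G(\zeta)\ge\sigma|k|-O(\delta^2)$. The quantities $G(\zeta^*)$, $G'(\zeta^*)$, $\|h\|_\infty$ and $A_c(h,0)$ are all $O(\delta)$. Since $|k|\ge\rho/2$, we obtain, once $\delta$ is small enough,
$$2R\ge A_c(h,0)+\big(j\|h\|_\infty+\sigma\big)|k|.$$

Let $\hat k=k$ at times of the first kind and $\hat k=0$ at the others. Integrating the two bounds on $R$ and applying (3.4), we find
$$2\int_0^1R\,dt\ge(2j)^{-1}\big(\|h\|_\infty^2+\|\hat k\|_2^2\big)+\sigma\|k-\hat k\|_1.$$
By (1.1), $\mathcal D(x,x^*)\le\|h\|_\infty^2+\|\hat k\|_2^2+\|k-\hat k\|_1$, and (3.5) follows. ∎

**Theorem 3.3.** *In the situation of Theorem 3.2, there is an $\varepsilon\in(0,\delta]$ such that, for $\|p\|_\infty<\varepsilon$ and $|\xi|\le\varepsilon$, there is a smooth stationary arc $x(p,\xi)\in\mathfrak A$ with $\|\zeta\|_\infty<\delta$. It is the unique minimizer of $J(\cdot,p,\xi)$ among the arcs of $\mathfrak A$ in $\mathfrak N$. Its values $\zeta$ depend continuously on $(p,\xi)$ in the uniform norm.*

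*Proof.* For $y=(y_b,y_x,y_{\dot x},y_u)\in L^2$, let $Py\in V$ represent the functional $\zeta\mapsto\int_0^1y\cdot\zeta\,dt$. Integration by parts shows that the $b$-, $\dot x$- and $u$-components of $Py$ are

$$\int_0^1y_b\,dt,\qquad y_{\dot x}-\int_0^ty_x\,ds-\text{const},\qquad y_u,\tag{3.6}$$

where the constant makes the second function have mean zero.

Let $V_0$ be the Banach space of continuous elements of $V$, with the uniform norm. Stationarity is the equation $PG'(\cdot,\zeta)=0$. By (3.6), its left side is a $C^1$ function of $(\zeta,p,\xi)$ near the origin, with $\zeta$ and the values in $V_0$. It vanishes at the origin, and its $\zeta$-derivative there is $T=PG''$, where $G''$ is the matrix of $A_c$.

We have $\langle T\zeta,\zeta\rangle_V=Q_c(\zeta)$, which is coercive by (3.4) with $\hat k=k$. So $T$ is invertible on $V$. By (3.6), the $w$-part of $T\zeta$ is $G_{ww}w$ plus a continuous function. The matrix $G_{ww}$ is continuous, and positive definite by (3.3). Hence $T\zeta\in V_0$ implies $\zeta\in V_0$, and $T$ is invertible on $V_0$ as well.

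The implicit function theorem now gives $x(p,\xi)$, and Theorem 3.2 shows that it is the unique minimizer. ∎

**4. The iteration.** We can now prove Rupp's theorem, which we state in the original variables.

**Theorem 4.1.** *Let (2.1)–(2.3) hold, so that adequate penalties exist, and let $C$ be any one of them. There are a constant $\tau^*>0$, a neighborhood $\mathfrak P$ of $p_0$ in the uniform norm, and a $btx$-neighborhood $\mathfrak N$ of $x_0$ with the following property. If $p_1\in\mathfrak P$ and $0<\tau\le\xi_q\le\tau^*$ for $q=1,2,\dots$, then*

$$x_{q+1}=x(p_q,\xi_q),\qquad p_{q+1}=p_q+\xi_q(\dot x-f)_{q+1}\tag{4.1}$$

*defines multipliers in $\mathfrak P$ and smooth arcs in $\mathfrak N$. Among the arcs of $\mathfrak A$ in $\mathfrak N$, the arc $x_{q+1}$ is the unique minimizer of both $J(\cdot,p_q,\xi_q)$ and $J(\cdot,p_{q+1},0)$. Moreover,*

$$\sum_{q\ge2}\Big\{|b_q-b_0|^2+\int_{T^1}^{T^2}\big[|x_q-x_0|^2+|\dot x_q-\dot x_0|^2+|u_q-u_0|^2\big]\,dt\Big\}<\infty.\tag{4.2}$$

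*In particular, the terms of this series tend to zero.*

*Proof.* We use the normal form and examine one step. Let $\|p\|_\infty<\varepsilon$ and $0\le\xi\le\tau^*=\varepsilon$. Let $x^*=x(p,\xi)$ have values $\zeta$ and residual $e$, and put $p^+=p+\xi e$.

The arc $x_0$ is stationary for $(0,0)$. Also $|w|\le1$, so that $\|\zeta\|_2^2\le|b|^2+2\|w\|_2^2\le6\mathcal D(x^*,x_0)$. With $\kappa_1=\kappa/6$, Theorem 3.2 gives
$$J(x^*,0,0)\ge\kappa_1\|\zeta\|_2^2,\qquad J(x^*,p,\xi)\le J(x_0,p,\xi)=0.$$
Subtracting, we get

$$\kappa_1\|\zeta\|_2^2+\int_0^1p\cdot e\,dt+\tfrac12\xi\|e\|_2^2\le0.\tag{4.3}$$

Multiplication by $2\xi$ yields

$$\|p^+\|_2^2+2\xi\kappa_1\|\zeta\|_2^2\le\|p\|_2^2.\tag{4.4}$$

Since $|e|\le K|\zeta|$, (4.3) also yields $\|\zeta\|_2\le K\|p\|_2$.

Now consider the costate $\lambda=G_{\dot x}=p+(c+\xi)e$. By stationarity and (3.6), $\dot\lambda=G_x$. Hence $|\lambda|+|\dot\lambda|\le K(|p|+|\zeta|)$, and

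$$\|\lambda\|_\infty\le\int_0^1\big(|\lambda|+|\dot\lambda|\big)\,dt\le K_0\|p\|_2,\tag{4.5}$$

with $K_0$ independent of $p$ and $\xi$. Furthermore,

$$p^+=\frac{c}{c+\xi}\,p+\frac{\xi}{c+\xi}\,\lambda.\tag{4.6}$$

Define
$$N(p)=\max\big(\|p\|_\infty,\ K_0\|p\|_2\big),$$
a norm equivalent to the uniform norm. By (4.5) and (4.6), $\|p^+\|_\infty\le N(p)$. By (4.4), $K_0\|p^+\|_2\le N(p)$. Thus $N(p^+)\le N(p)$, and the iteration never leaves $\mathfrak P=\{N<\varepsilon\}$.

Along $x^*$ we have $G'=L'+\lambda\cdot e'$ and $\lambda=p^++ce$. So $x^*$ is also stationary for $(p^+,0)$, and $x^*=x(p^+,0)$ by Theorem 3.2. Finally, summing (4.4) over the steps gives
$$2\tau\kappa_1\sum_{q\ge2}\|\zeta_q\|_2^2\le\|p_1\|_2^2,$$
which implies (4.2). ∎

**5. Uniform convergence.** This section is a supplement to Theorem 4.1. Rupp obtained uniform convergence under a normality assumption [15, Theorem 6.4]. That assumption is needed only to identify the limit of the multipliers.

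**Theorem 5.1.** *In the situation of Theorem 4.1, the functions $x_q,\dot x_q,u_q$ converge uniformly to $x_0,\dot x_0,u_0$. The multipliers $p_q$ converge uniformly to a multiplier $\bar p$ with which $x_0$ satisfies (2.1). In particular, $\bar p=p_0$ if there is only one such multiplier.*

*Proof.* By (4.6), $p_q$ is a convex combination of $p_1$ and the costates of the earlier steps. These costates and their derivatives are uniformly bounded, so the sequence $p_q$ is bounded and equicontinuous. Let $\bar p$ be the uniform limit of a subsequence. Then $N(\bar p)\le N(p_1)<\varepsilon$.

Since $x_q=x(p_q,0)$, Theorem 3.3 and (4.2) give $x(\bar p,0)=x_0$. Thus $x_0$ is stationary for $(\bar p,0)$, which is (2.1) for $\bar p$. We may therefore repeat the derivation of (4.3) and (4.4) with $J(x^*,\bar p,0)$ in place of $J(x^*,0,0)$. It shows that $\|p_q-\bar p\|_2$ is nonincreasing, and so tends to zero. By equicontinuity, $p_q\to\bar p$ uniformly. Theorem 3.3 then gives the uniform convergence of the arcs. ∎

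**6. An auxiliary lemma.** It remains to prove Lemma 3.1.

Suppose that (3.4) fails for every $j$, say at $h_j,k_j,\hat k_j$. Since $Q_{c_1}\le Q_{c_j}$, (3.3) gives
$$(\gamma-j^{-1})\|\hat k_j\|_2^2+j\|h_j\|_\infty\|k_j-\hat k_j\|_1<(2K+j^{-1})\|h_j\|_\infty^2.$$
For $j>2/\gamma$ this forces $h_j\ne0$, and by homogeneity we may assume $\|h_j\|_\infty=1$. Then $\hat k_j$ is bounded in $L^2$ and $\|k_j-\hat k_j\|_1\to0$.

Pass to a subsequence along which $\hat k_j$ converges weakly in $L^2$ to some $k$ and the $b$-components of $h_j$ converge. The primitives $\int_0^t\hat k_j$ are equicontinuous and converge pointwise, hence uniformly, to $\int_0^tk$. The primitives of $k_j$ have the same uniform limit. The $x$-component of $h_j$ is the primitive of the $\dot x$-component of $k_j$. Therefore $h_j$ converges uniformly to some $h$, with $(h,k)\in V$ and $\|h\|_\infty=1$.

Fix $i$. By (3.3), the form $A_{c_i}$ is convex in $w$. Weak lower semicontinuity gives
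$$Q_{c_i}(h,k)\le\liminf_jQ_{c_i}(h_j,\hat k_j)\le\liminf_jQ_{c_j}(h_j,\hat k_j)\le0,$$
the last step because $Q_{c_j}(h_j,\hat k_j)<j^{-1}(1+\|\hat k_j\|_2^2)$. Thus $\sup_iQ_{c_i}(h,k)\le0$ for a nonzero element of $V$, contrary to hypothesis. ∎
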